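# The Exact Recovery Threshold of Sparse Consensus Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study client selection by a server that holds $n$ unlabeled target samples and the models of $K$ clients, $k$ of which are relevant. Federated Sparse Consensus Matching (FedSCM) selects clients by minimizing the entropy of their averaged predictions. Sarafraz, Najafi and Rabiee (2026) proved that, under a Dirichlet expertise model, it recovers the relevant clients when their noise level and the Bayes entropy are both below roughly $1/k^2$. We replace this requirement by a necessary and sufficient condition. FedSCM is consistent for every admissible expertise profile exactly when the average of $k$ minimally relevant clients has lower expected entropy than the average of $k$ pure-noise clients. In particular, any positive expertise gap and any nontrivial Bayes entropy are allowed once $k$ exceeds an explicit constant. Above the threshold we prove a sample bound that is logarithmic in $K$, and we show that each of its main factors is needed. The global minimizer of the non-convex objective can be computed in time $O(nCK^2)$ with high probability, where $C$ is the number of classes.

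## 1 Introduction

In federated domain adaptation, a server builds a classifier for its own domain out of models trained elsewhere. When most of these models come from unrelated distributions, it must first decide which ones to keep. Without target labels or client data, the only evidence is how the models behave on unlabeled inputs.

Sarafraz et al. (2026) proposed FedSCM for this task. In their model, client $i$ outputs a mixture of the true conditional label distribution, with weight $\eta_i$, and Dirichlet noise of concentration $\alpha$. The $k$ relevant clients have $\eta_i\ge1-\delta$, the others have $\eta_i\le\delta'$, and the true conditional has entropy at most $b$. Their main result (Theorem 7 of that paper) gives exact recovery with probability $1-\zeta$ when

$$
\frac{b+\delta}{(1-\delta')^2}\log\frac1{b+\delta}\le\frac{\Psi_{C,\alpha}}{k^2},
\qquad
n\ge\max\Big\{\Phi_{C,\alpha}\log\frac K\zeta,\ \frac KC\Big\}. \tag{1}
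$$

The first condition asks for nearly perfect clients and nearly deterministic labels. It also tightens as $k$ grows, although more relevant clients ought to make a consensus easier to detect.

**The Problem:** Determine exactly when FedSCM recovers the relevant clients, how many samples it needs, and whether its solution can be computed efficiently.

### 1.1 Our Contribution

We keep the estimator and the noise model unchanged.

**Exact Threshold:** Recoverability is decided by the sign of one number, the *consensus margin* $\kappa$ (Theorem 5). This number depends on neither $K$ nor $\delta'$, and it is nondecreasing in $k$. It is positive as soon as
$$k\,\alpha\,(1-\delta)(\log C-b)>2 .$$
Thus neither $b$ nor $\delta$ has to be small.

**Sample Complexity:** When $\kappa>0$, order $\Lambda\log(K/\zeta)/(\kappa\rho)^2$ samples suffice. Here $\rho$ is the relative expertise gap and $\Lambda$ is an explicit, at most logarithmic factor. FedSCM needs each of the factors $\Lambda$, $\log K$, $\kappa^{-2}$ and $\rho^{-2}$. For $\alpha>2$ and $k\le K/2$, no selection rule has a better dependence on $K$, $\zeta$ and $\rho$ (Theorem 8).

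**Optimization:** Throughout the recovery region, the global minimizer is with high probability one of $K$ easily computed candidates. For $k\ge3$, the sparsity level can also be found from the data (Theorem 9).

The proofs rest on two facts. The expected objective has diminishing returns as a function of the noise that each client contributes. The empirical gradient concentrates uniformly over all weights, even though entropy is not Lipschitz.

Section 2 discusses earlier work, Section 3 fixes notation, Section 4 states the results and Section 5 concludes. All proofs are in the appendices.

## 2 Background

### 2.1 Entropy-Based Source Weighting

Entropy minimization on unlabeled data is a standard device in semi-supervised learning (Grandvalet & Bengio, 2004) and in multi-source adaptation (Ahmed et al., 2021). Zemer et al. (2026) give a convex source-free method with risk guarantees when the target is a mixture of the sources. Turkmen et al. (2026) show that, under independent binary errors, the $k$ most accurate models maximize mutual information with the label. That criterion involves the label, whereas the FedSCM objective does not. To our knowledge, (1) is the best previous recovery guarantee for the FedSCM minimizer.

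### 2.2 Label-Free Reliability Estimation

Estimating reliability from agreement goes back to Dawid & Skene (1979). Parisi et al. (2014) exploit the rank-one structure of off-diagonal covariances. Bonald & Combes (2017) obtain minimax rates for binary answers from triples of workers. Algorithm 1 adapts these two ideas, and we claim no novelty for them. These works do not address what an entropy minimizer selects.

### 2.3 Analytical Tools

The diminishing-returns property that we establish is known as DR-submodularity (Bian et al., 2017). Uniform bounds of order $\sqrt{\log K/n}$ for log-likelihoods of mixtures are known when the components are bounded away from zero (Dalalyan & Sebbar, 2017). Dirichlet predictions have no such lower bound, so we need a different argument.

## 3 Notation

We write $[n]=\{1,\dots,n\}$. The probability simplex on $C\ge2$ classes is $\Delta^{C-1}$, and $u$ is its uniform element. Logarithms are natural and act coordinatewise on vectors. We write $\mathbb H$ for Shannon entropy, $\mathbb H_2$ for binary entropy and $\mathsf{KL}$ for Kullback–Leibler divergence. The $\ell_1$ norm of a vector $x$ is $|x|$.

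The samples $X_1,\dots,X_n$ are i.i.d. from the feature marginal of the target distribution $P$. We set $p_t=P(\cdot\mid X_t)$ and let $p$ be a generic copy. The vectors $Q,Q_1,Q_2,\dots$ are independent $\mathrm{Dirichlet}(\alpha,\dots,\alpha)$ vectors, independent of $p$. Each of their coordinates is distributed as $B\sim\mathrm{Beta}(\alpha,(C-1)\alpha)$.

The letter $A$ denotes a positive constant that depends only on $(C,\alpha)$ and may change between occurrences.

## 4 Exact Recovery by Sparse Consensus Matching

The next two definitions follow Sarafraz et al. (2026).

**Definition 1** (FedSCM). For $\gamma\in[0,1-1/K]$, FedSCM minimizes
$$
F(\lambda)=\frac1n\sum_{t=1}^n\mathbb H\Big(\sum_{i=1}^K\lambda_ih_i(X_t)\Big)
$$
over $\lambda\in\Delta^{K-1}$ subject to $\lambda_i\le1-\gamma$ for all $i$. It *recovers* a set if every minimizer has that set as its support.

**Definition 2** (Dirichlet Expertise Model). Client $i$ has expertise $\eta_i\in[0,1]$ and noise level $\theta_i=1-\eta_i$. Its predictions are
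$$h_i(X_t)=\eta_ip_t+\theta_iQ_{it},$$
where the $Q_{it}$ are i.i.d. copies of $Q$, independent of the samples. Fix $\delta,\delta'\ge0$ with $\delta+\delta'<1$, and fix $1\le k<K$. A profile $(\eta_i)$ is *admissible* if there is a set $\mathcal I^*$ of size $k$ with $\eta_i\ge1-\delta$ on $\mathcal I^*$ and $\eta_i\le\delta'$ elsewhere.

Throughout, $b\in[0,\log C]$ is any number with $\mathbb E\,\mathbb H(p)\le b$. No almost-sure bound is assumed.

### 4.1 The Consensus Margin

**Definition 3** (Consensus Margin). Let $\bar Q=\frac1k\sum_{i\le k}Q_i$. The consensus margin is
$$
\kappa=\frac{\mathbb E\,\mathbb H(\bar Q)-\mathbb E\,\mathbb H\big((1-\delta)p+\delta\bar Q\big)}{1-\delta}.
$$
We write $\kappa(p)$ for the same expression with $p$ held fixed, so that $\kappa=\mathbb E\,\kappa(p)$.

The margin compares just two groups: $k$ clients of expertise $0$, and $k$ clients of expertise $1-\delta$.

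**Proposition 4** (Bounds on the Margin). *The margin is nondecreasing in $k$. For every $p\in\Delta^{C-1}$,*
$$
\frac{1-\delta}2\big(\log C-\mathbb H(p)\big)-\frac1{\alpha k}\ \le\ \kappa(p)\ \le\ \min\big\{\log C,\ C(1-\delta)\|p-u\|_2^2\big\}. \tag{2}
$$
*Moreover,*
$$\kappa\ge\mathbb E\,\mathbb H(Q)-b-\frac{\mathbb H_2(\delta)}{1-\delta}. \tag{3}$$
*For fixed $k$ and $P$, the margin is negative when $\delta$ is close enough to $1$.*

The proof is in Appendix A.

### 4.2 Guarantees on Client Selection Accuracy

Define
$$
\rho=\frac{1-\delta-\delta'}{1-\delta'},\qquad
\sigma=\frac1k\max\Big\{\sum_{i\in\mathcal I^*}\theta_i,\ 1-\delta'\Big\},\qquad
\Lambda=1+\frac{\log(1/\sigma)}{\log(e+1/b)},
$$
with $\Lambda=1$ when $b=0$. We always have $\Lambda\le1+\log\frac k{1-\delta'}$. The factor $\Lambda$ is bounded if the average expertise of the relevant clients stays away from $1$, and it is at most $2$ if $b\le\sigma$.

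**Theorem 5** (Exact Threshold and Sample Complexity). *There is a constant $\Phi$, depending only on $(C,\alpha)$, such that the following hold.*

*(i) Suppose that $\kappa>0$, $\zeta\in(0,1)$ and*
$$
n\ge\frac{\Phi\,\Lambda}{\kappa^2\rho^2}\log\frac K\zeta. \tag{4}
$$
*Then, for any admissible profile, with probability at least $1-\zeta$ the unique minimizer of FedSCM with $\gamma=1-1/k$ is $\mathbf 1_{\mathcal I^*}/k$.*

*(ii) Suppose that $K\ge2k$. Consider the admissible profile with $\eta_i=1-\delta$ on $\mathcal I^*$ and $\eta_i=0$ elsewhere, and let $n\to\infty$. If $\kappa<0$, the probability that some $\gamma$ recovers $\mathcal I^*$ tends to $0$. If $\kappa=0$, the recovery probability of each fixed $\gamma$ has limit superior at most $1/2$.*

The proof is in Appendix B. For $K\ge2k$, FedSCM is therefore consistent over all admissible profiles **if and only if** $\kappa>0$. Combining part (i) with (2) gives an explicit form.

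**Corollary 6.** *Let $b<\log C$ and $\delta+\delta'<1$ be arbitrary. FedSCM with $\gamma=1-1/k$ recovers $\mathcal I^*$ with probability at least $1-\zeta$ whenever*
$$
k\ge\frac4{\alpha(1-\delta)(\log C-b)}
\quad\text{and}\quad
n\ge\frac{16\,\Phi\,\Lambda\,\log(K/\zeta)}{(1-\delta)^2(\log C-b)^2\rho^2}.
$$

For an example, take $C=10$, $\alpha=1$ and $b=1$, with relevant expertise at least $0.5$ and irrelevant expertise at most $0.49$. Then (2) gives $\kappa>0$ for every $k\ge4$.

*Remark 7* (Comparison with (1)). Up to the values of the constants, Theorem 5 contains the earlier guarantee. In the intended range $b+\delta\le1/e$, the first condition of (1) gives $b+\delta\le\Psi_{C,\alpha}(1-\delta')^2/k^2\le\Psi_{C,\alpha}\sigma^2$. For small $\Psi_{C,\alpha}$, this implies $\rho\ge1/2$ and $\Lambda\le2$, and (3) gives $\kappa\ge\frac12\mathbb E\,\mathbb H(Q)$. Condition (4) then reads $n\ge A\log(K/\zeta)$. The term $K/C$ is absent because we use no rank condition on the prediction matrix. The substantial gain is the replacement of the first condition of (1).

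### 4.3 Lower Bounds on the Sample Size

**Theorem 8** (Tightness). *There are constants $A_1=A_1(C,\alpha)$ and $A_2=A_2(C,\alpha,k)$ with the following properties. In (i) and (ii), FedSCM uses $\gamma=1-1/k$.*

*(i) Let $k,b,\delta,\delta'$ be arbitrary and let $K-k\ge A_1$. There are a target with $\mathbb H(p)\le b$ almost surely and an admissible profile with $\sigma=(1-\delta')/k$ on which FedSCM fails with probability at least $1/2$ whenever*
$$A_1\Lambda\log(K-k)\le n\le\frac{\Lambda\log(K-k)}{A_1\rho^2}.$$

*(ii) Let $\delta'=0$, $\kappa>0$ and $K\ge A_2$. On the profile of Theorem 5(ii), FedSCM fails with probability at least $1/2$ whenever*
$$A_2\log K\le n\le\frac{\log K}{A_2\kappa^2\rho^2}.$$

*(iii) Let $\alpha>2$, $\rho\le1/2$ and $\zeta\le1/8$, and fix any $P$. Suppose that a rule outputs $\mathcal I^*$ with probability at least $1-\zeta$ for every admissible profile with values in $\{1-\delta,\delta'\}$. Then, even if the rule is given $p_1,\dots,p_n$,*
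$$n\ge\frac1{A_1\rho^2}\log\frac{K-k+1}\zeta.$$

The proof is in Appendix C. Part (i) applies for small $\rho$, and Proposition 4 shows that it includes instances with $\kappa$ bounded below. Part (ii) applies near the threshold. By part (iii), FedSCM is minimax optimal up to constants in that range of $(\alpha,\rho,\zeta)$, provided $k\le K/2$ and both $\Lambda$ and $1/\kappa$ are bounded.

### 4.4 Optimization Guarantees

FedSCM minimizes a concave function over a polytope with $\binom Kk$ vertices. The global convergence result of Sarafraz et al. (2026, Theorem 10) requires both $n$ and $K$ to be large in terms of the average expertise of the whole pool. The following procedure has no such requirement. Let
$$
G_{ij}=\frac1n\sum_{t=1}^n\langle h_i(X_t)-u,\ h_j(X_t)-u\rangle,\qquad
v=\mathbb E\|Q-u\|_2^2=\frac{C-1}{C(C\alpha+1)}.
$$

---
**Algorithm 1:** Global minimization of the FedSCM objective

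**Step 0 (only if $k$ is unknown).** For each $i$, choose distinct $j,l\ne i$ maximizing $G_{jl}$, and set $T_i=G_{ii}-G_{ij}G_{il}/G_{jl}$. Let $k$ be the number of clients with $T_i\le v\delta(1-\delta')$.

**Step 1.** For each $j$, let $S_j$ consist of $j$ and the $k-1$ other clients $i$ with the largest $G_{ij}$.

**Step 2.** Output the vector $\mathbf 1_{S_j}/k$ with the smallest value of $F$.

---

**Theorem 9** (Efficient Global Optimization). *Algorithm 1 takes $O(nCK^2)$ operations. Let $\kappa>0$, and let $\Phi$ be large enough in terms of $(C,\alpha)$.*

*(i) If $k$ is known and (4) holds, then with probability at least $1-2\zeta$ the output is $\mathbf 1_{\mathcal I^*}/k$ and is the unique global minimizer.*

*(ii) If $k\ge3$ and $n\ge\Phi\log(K/\zeta)/((1-\delta)\kappa\rho)^2$, then Step 0 returns the correct $k$ with probability at least $1-\zeta$.*

The proof is in Appendix D. Step 0 uses $\alpha$, $\delta$ and $\delta'$, but not $b$.

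**Scope and Limitations.** The threshold describes FedSCM in the worst case over admissible profiles. It is not a barrier for other methods: with enough samples, the test in Step 0 identifies $\mathcal I^*$ whenever $k\ge3$ and $p$ is not almost surely uniform. We do not optimize the dependence on $(C,\alpha)$, and we claim optimality among all rules only for $\alpha>2$. As in the original model, the noise is independent across clients and samples.

## 5 Conclusions

Under the Dirichlet expertise model, one comparison between two homogeneous groups of clients decides whether FedSCM is consistent. Once the weakest admissible group of relevant clients has lower expected entropy than pure noise, the relevant set also beats every mixed group of the same size. A larger relevant set only enlarges this region. Inside it, the sample size is logarithmic in the number of clients and the global minimizer is efficiently computable. Correlated client noise, and the optimal rate among all rules for $\alpha\le2$, are left open.

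## A Proofs for the Consensus Margin

In all appendices we write $a=1-\delta>0$.

*Proof of Proposition 4.*

**Monotonicity and the upper bound.** Let $f(y)=y\log y$. The map $y\mapsto f(ap_c+\delta y)-f(y)$ has second derivative at most $(\delta-1)/y<0$. Hence $q\mapsto\mathbb H(q)-\mathbb H(ap+\delta q)$ is strictly concave. For $\lambda\in\Delta^{k-1}$, put $Q_\lambda=\sum_i\lambda_iQ_i$. The function
$$D(\lambda)=\mathbb E\big[\mathbb H(Q_\lambda)-\mathbb H(ap+\delta Q_\lambda)\big]$$
is then strictly concave and symmetric, so
$$D(\lambda)\le a\kappa,\quad\text{with equality only for uniform }\lambda. \tag{5}$$
Taking $\lambda$ uniform on $k-1$ coordinates proves monotonicity in $k$.

Now fix $p$ and let $g(z)=\mathsf{KL}(zp+(1-z)u\,\|\,u)$. The same concavity and Jensen's inequality give $a\kappa(p)\le g(a)$. Convexity gives $g(a)\le a\log C$, and the $\chi^2$ bound gives $g(a)\le a^2C\|p-u\|_2^2$.

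**The lower bound in (2).** Let $\phi(z)=\mathbb E\,\mathsf{KL}(zp+(1-z)\bar Q\,\|\,u)$, so that $a\kappa(p)=\phi(a)-\phi(0)$. Joint convexity of $(x,y)\mapsto x^2/y$ gives, for $0<z<1$,
$$\phi''(z)=\sum_c\mathbb E\frac{(p_c-\bar Q_c)^2}{zp_c+(1-z)\bar Q_c}\ge g''(z).$$
Since $g(0)=g'(0)=0$, we obtain $a\kappa(p)\ge g(a)+a\phi'(0)$.

The value $\mathbb E\log\bar Q_c$ does not depend on $c$, so
$$\phi'(0)=\mathbb E\langle p-\bar Q,\log\bar Q\rangle=-\mathbb E\langle\bar Q-u,\log\bar Q\rangle.$$
Let $B_1,\dots,B_k$ be independent copies of $B$. Integration by parts against the density of $B_1$ gives
$$\mathbb E\Big[\Big(B_1-\frac1C\Big)\log\sum_lB_l\Big]=\frac1{C\alpha}\,\mathbb E\frac{B_1(1-B_1)}{\sum_lB_l}\in\Big(0,\frac1{C\alpha k}\Big].$$
Therefore $-1/(\alpha k)\le\phi'(0)<0$. As $a\downarrow0$, the margin $\kappa(p)$ decreases to $\phi'(0)$, which does not depend on $p$. This proves the last assertion of the proposition.

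It remains to bound $g(a)$. We have $g(z)=\frac1C\sum_c\varphi(z(Cp_c-1))$, where
$$\varphi(y)=(1+y)\log(1+y)-y=y^2\int_0^1\frac{1-r}{1+ry}\,dr.$$
The integral decreases in $y$, and it equals $1$ at $y=-1$ and $1/2$ at $y=0$. Hence $\varphi(ay)\ge a^2\varphi(y)/2$ for all $y\ge-1$. Thus $g(a)\ge\frac{a^2}2(\log C-\mathbb H(p))$, which completes (2).

**The bound (3).** Combine $\mathbb H(ap+\delta\bar Q)\le a\mathbb H(p)+\delta\mathbb H(\bar Q)+\mathbb H_2(\delta)$ with $\mathbb E\,\mathbb H(\bar Q)\ge\mathbb E\,\mathbb H(Q)$. $\square$

## B Proofs for Client Selection Accuracy

The proof of Theorem 5 has three stages. Stage I shows that, in expectation, every wrong set pays in proportion to its excess noise. Stage II bounds the sampling error of the gradient uniformly. Stage III compares the two.

We parametrize the objective by the amount of noise that each client contributes. Let $\mathcal S=\{x\in\mathbb R_+^K:|x|\le1\}$, and for fixed $p$ define
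$$
\Gamma_p(x)=\mathbb E\,\mathbb H\Big(p+\sum_ix_i(Q_i-p)\Big),\qquad
\widehat\Gamma(x)=\frac1n\sum_t\mathbb H\Big(p_t+\sum_ix_i(Q_{it}-p_t)\Big).
$$
The function $\Gamma_p$ is symmetric and concave in $x$, and continuous in $(p,x)$. For a set $S$ of size $k$, put $x^S_i=\theta_i\mathbf 1\{i\in S\}/k$ and $\nu_S=|x^S|$. Then $F(\mathbf 1_S/k)=\widehat\Gamma(x^S)$. For $S=\mathcal I^*$ we write $x^*$ and $\nu_*$.

### Stage I: The expected objective

**Lemma 10** (Diminishing Returns). *If $0\le y\le y'$ and $z\ge0$ coordinatewise, and $y'+z\in\mathcal S$, then*
$$\Gamma_p(y+z)-\Gamma_p(y)\ge\Gamma_p(y'+z)-\Gamma_p(y').$$

*Proof.* By continuity, it suffices to show that $\partial_i\partial_j\Gamma_p(x)\le0$ when all $p_c>0$ and $w=1-|x|>0$. Let $Z=\sum_lx_lB_l$, with independent copies $B_l$ of $B$. Then
$$
-\partial_i\partial_j\Gamma_p(x)=\sum_c\psi(p_c),\qquad
\psi(r)=\mathbb E\,\frac{(r-B_i)(r-B_j)}{wr+Z}.
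$$
For $i=j$ this is nonnegative. Let $i\ne j$. Direct differentiation gives
$$\psi''(r)=2\,\mathbb E\,\frac{(Z+wB_i)(Z+wB_j)}{(wr+Z)^3}\ge0,$$
so $\sum_c\psi(p_c)\ge C\psi(1/C)$. Using $1/m=\int_0^\infty e^{-\omega m}d\omega$ and independence,
$$
\psi(1/C)=\int_0^\infty e^{-\omega w/C}\prod_{l\in\{i,j\}}\mathbb E\Big[\Big(\frac1C-B\Big)e^{-\omega x_lB}\Big]\prod_{l\notin\{i,j\}}\mathbb E\big[e^{-\omega x_lB}\big]\,d\omega .
$$
Since $\mathbb EB=1/C$, each factor in the first product is the covariance of two nonincreasing functions of $B$. It is therefore nonnegative. $\square$

For $\nu\in(0,1]$, define
$$
\bar m_c=(1-\nu)p_c+\nu,\qquad
\ell_p(\nu)=\frac1C\sum_c\log\frac1{\bar m_c},\qquad
A_0=\log C+\mathbb E\log\frac1B .
$$
The function $\ell_p$ is nonnegative and nonincreasing. It measures how steep the entropy is at total noise $\nu$.

**Lemma 11** (Cost of a Wrong Set). *For every $p$ and every set $S$ of size $k$,*
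$$
\Gamma_p(x^S)-\Gamma_p(x^*)\ge\max\Big\{\kappa(p)(\nu_S-\nu_*),\ \int_{\nu_*}^{\nu_S}\big(\ell_p(\nu)-A_0\big)d\nu\Big\}.
$$

*Proof.* **First bound.** For $y\in[0,1]^k$, padded with zeros, let $W(y)=\Gamma_p(y/k)-\kappa(p)|y|/k$. This function is symmetric and concave, and it has diminishing returns. The definition of $\kappa(p)$ says that $W(\delta\mathbf 1)=W(\mathbf 1)$.

Let $W_j$ be the value of $W$ at a vector with $j$ coordinates equal to $1$ and the rest equal to $\delta$. By Lemma 10 and symmetry, the sequence $(W_j)$ is concave. Since $W_0=W_k$, every $W_j\ge W_0$. Concavity of $W$ extends this bound from the vertices of the cube $[\delta,1]^k$ to the whole cube. A second application of Lemma 10 gives
$$
W(y+z)-W(y)\ge W(\delta\mathbf 1+z)-W(\delta\mathbf 1)\ge0
\quad\text{for } y\in[0,\delta]^k,\ z\in[0,a]^k. \tag{6}
$$

Pair the members of $\mathcal I^*\setminus S$ with those of $S\setminus\mathcal I^*$, and start from $(\theta_i)_{i\in\mathcal I^*}\in[0,\delta]^k$. Raise the coordinates in $\mathcal I^*\setminus S$ to $\delta$, in finitely many steps of size at most $a$. In one more step, raise them to the noise levels of their partners. By (6), no step decreases $W$. This is the first bound, whatever the sign of $\kappa(p)$.

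**Second bound.** Let $\nu=|x|>0$, $\tilde Q=\sum_lx_lQ_l/\nu$ and $m=(1-\nu)p+\nu\tilde Q$. Then
$$\partial_i\Gamma_p(x)=\mathbb E\langle p-Q_i,\log m\rangle.$$
The bound $|\log m_c|\le\log(1/\nu)+\max_l\log(1/Q_{lc})$ justifies this formula and its integration along segments, including segments that start at $0$.

We have $\tilde Q_c\le m_c/\bar m_c\le1$ and $\bar m_c\ge p_c$. Concavity of the logarithm gives $\mathbb E\log\tilde Q_c\ge\mathbb E\log B$. Therefore
$$
\partial_i\Gamma_p(x)\ge\langle p-u,\log\bar m\rangle+\mathbb E\langle p,\log\tilde Q\rangle\ge\ell_p(\nu)-A_0.
$$
The pairing gives a permutation of $x^S$ that dominates $x^*$ coordinatewise. Integrating along the segment from $x^*$ to this point proves the second bound. $\square$

### Stage II: Uniform concentration of the gradient

In this stage $p_1,\dots,p_n$ are fixed. Put $\bar\Gamma=\frac1n\sum_t\Gamma_{p_t}$, $\ell=\frac1n\sum_t\ell_{p_t}$ and $\mathcal L=\log(20CK/\zeta)$.

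**Lemma 12.** *Let $\varepsilon\in(0,1]$ and $n\ge\Lambda\mathcal L/\varepsilon^2$. With probability at least $1-\zeta/2$, for all $i$ and all $x\in\mathcal S$ with $\nu=|x|>0$,*
$$
\big|\partial_i\widehat\Gamma(x)-\partial_i\bar\Gamma(x)\big|\le A\varepsilon\Big(1+\ell(\nu)+\frac{\log(1/\nu)}\Lambda\Big).
$$

*Proof.* Fix a class $c$, and order the samples so that $p_{tc}$ is nondecreasing in $t$. Set
$$
U_{lt}=1-Q_{ltc},\qquad \tilde U_t=\sum_l\frac{x_l}\nu U_{lt},\qquad
\bar m_t=(1-\nu)p_{tc}+\nu,\qquad \beta_t=\frac\nu{\bar m_t}\in(0,1].
$$
The $c$th coordinate of the averaged prediction is $\bar m_t(1-\beta_t\tilde U_t)$. Class $c$ therefore contributes
$$
\frac1n\sum_t(1-p_{tc}-U_{it})\Big[\log\frac1{\bar m_t}+\sum_{N\ge1}\frac{\beta_t^N\tilde U_t^N}N\Big] \tag{7}
$$
to $\partial_i\widehat\Gamma(x)$. We bound the deviation of (7) from its mean in three parts. We will use summation by parts,
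$$\sum_tw_t\xi_t=\sum_r(w_r-w_{r+1})\sum_{t\le r}\xi_t,\qquad w_{n+1}=0, \tag{8}$$
with nonnegative, nonincreasing weights $w_t$.

**The logarithmic term.** Let $\Sigma_{ir}=\sum_{t\le r}(U_{it}-\mathbb EU_{it})$. By Hoeffding's lemma, $\exp(\pm8\varepsilon\Sigma_{ir}-8\varepsilon^2r)$ are supermartingales in $r$. By the maximal inequality, outside an event of probability $2Ke^{-\mathcal L}$,
$$|\Sigma_{ir}|\le\varepsilon r+\frac{\mathcal L}{8\varepsilon}\quad\text{for all }i,r.$$
Apply (8) with $w_t=\log(1/\bar m_t)\le\log(1/\nu)$. The deviation of this term is at most
$$
\frac\varepsilon n\sum_tw_t+\frac{\mathcal Lw_1}{8\varepsilon n}\le C\varepsilon\,\ell(\nu)+\frac{\varepsilon\log(1/\nu)}\Lambda.
$$

**The terms with $N\le N_0=\lceil\varepsilon^{-1/\alpha}\rceil$.** For a monomial $M$ in $U_1,\dots,U_K$ with coefficient one, let $M_t$ be its value on sample $t$. Define
$$\operatorname{dev}(M)=\max_{r\le n}\frac1n\Big|\sum_{t\le r}(M_t-\mathbb EM)\Big|.$$
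Since $0\le M\le1$, the maximal form of Bernstein's inequality gives
$$\operatorname{dev}(M)\le\sqrt{2y\,\mathbb EM/n}+y/n \tag{9}$$
with probability at least $1-2e^{-y}$.

There are at most $(KN)^d$ monomials of degree $N$ in exactly $d$ variables. For these take $y=d(\mathcal L+3\log N)$, so that $y/n\le3d\varepsilon^2\log(eN)$. Then (9) holds for all monomials at once, outside an event of probability
$$2\sum_{N,d\ge1}\big(Ke^{-\mathcal L}N^{-2}\big)^d\le7Ke^{-\mathcal L}.$$
We claim that every monomial of degree $N$ then satisfies
$$\operatorname{dev}(M)\le e_N:=A\big(\varepsilon N^{-\alpha/2}+\varepsilon^{3/2}\big)\log(eN). \tag{10}$$

Put $q=1-1/C$. The Beta moment formula gives $\mathbb E(1-B)^j\le\min\{q,Aj^{-\alpha}\}$ for $j\ge1$. Some exponent in $M$ is at least $N/d$, so
$$d\,\mathbb EM\le A\,d\,q^{d-1}(N/d)^{-\alpha}\le AN^{-\alpha}.$$
With (9), this proves (10) for $d\le d_0=\lceil\varepsilon^{-1/2}\rceil$. If $d>d_0$, let $M'$ be the product of $d_0$ distinct variables of $M$. Then $0\le M\le M'$ and $\mathbb EM'=q^{d_0}\le A\varepsilon^{3/2}$. Applying (9) to $M'$, and using $d_0\le N$, gives
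$$\operatorname{dev}(M)\le\mathbb EM'+\operatorname{dev}(M')\le A\varepsilon^{3/2}\log(eN).$$
This proves (10).

Now $\tilde U_t^N$ and $U_{it}\tilde U_t^N$ are convex combinations of monomials of degrees $N$ and $N+1$, with coefficients that do not depend on $t$. The weights $(1-p_{tc})\beta_t^N$ and $\beta_t^N$ lie in $[0,1]$ and are nonincreasing in $t$. By (8) and (10), the terms with $N\le N_0$ have total deviation at most
$$\sum_{N\le N_0}\frac{e_N+e_{N+1}}N\le A\varepsilon+A\varepsilon^{3/2}\log^2(eN_0)\le A\varepsilon.$$

**The terms with $N>N_0$.** The function $R(y)=\sum_{N>N_0}y^N/N$ is convex and increasing on $[0,1)$. Hence this part of (7) has absolute value at most $\max_l\frac1n\sum_tR(U_{lt})$. Likewise, its mean has absolute value at most
$$\mathbb ER(1-B)\le AN_0^{-\alpha}\le A\varepsilon.$$
We also have $0\le R(1-B)\le\log(1/B)$ and $\mathbb EB^{-\alpha/2}<\infty$. So $R(1-B)$ has sub-exponential norm at most $A$. By Bernstein's inequality, outside an event of probability $Ke^{-\mathcal L}$,
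$$\max_l\frac1n\sum_tR(U_{lt})\le A\varepsilon+A\big(\sqrt{\mathcal L/n}+\mathcal L/n\big)\le A\varepsilon.$$

None of the exceptional events depends on $x$. Over all classes, their total probability is at most $10CKe^{-\mathcal L}=\zeta/2$. Summing the three bounds over the classes proves the lemma. $\square$

### Stage III: Proof of Theorem 5

**Part (i).** By (2), $-1/\alpha\le\kappa(p)\le\log C$. By Markov's inequality, $\mathbb P(\mathbb H(p)>4b)\le1/4$. For large $\Phi$, Hoeffding's inequality and (4) show that with probability at least $1-\zeta/2$,
$$
\frac1n\sum_t\kappa(p_t)\ge\frac\kappa2
\qquad\text{and}\qquad
\#\{t:\mathbb H(p_t)\le4b\}\ge\frac n2. \tag{11}
$$
Condition on such samples. Let $\varepsilon=c_0\kappa\rho$, where $c_0\le1/\log C$ is a small constant depending on $(C,\alpha)$, chosen below. For large $\Phi$, Lemma 12 applies, and we work on its event.

Fix a set $S\ne\mathcal I^*$ of size $k$. If $i\in\mathcal I^*$ and $l\notin\mathcal I^*$, then $\theta_i\le(1-\rho)\theta_l$. Pairing the exchanged clients therefore gives
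$$\nu_S>\nu_*,\qquad\nu_S\ge\sigma,\qquad|x^S-x^*|\le\frac2\rho(\nu_S-\nu_*). \tag{12}$$
Let $L$ be the mean of $\ell$ over $[\nu_*,\nu_S]$. Averaging Lemma 11 over the samples yields
$$
\frac{\bar\Gamma(x^S)-\bar\Gamma(x^*)}{\nu_S-\nu_*}\ge\max\Big\{\frac\kappa2,\ L-A_0\Big\}\ge\frac{\kappa(1+L)}{4(1+A_0)}. \tag{13}
$$
For the last inequality, use the first entry of the maximum if $L\le2A_0+1$. Otherwise use the second entry together with $\kappa\le A_0$.

Next we claim that
$$\log(1/\nu_S)\le A\Lambda(1+L). \tag{14}$$
Every distribution satisfies $\min_cp_c\le1-\max_cp_c\le\mathbb H(p)$. So (11) gives
$$L\ge\ell(\nu_S)\ge\frac1{2C}\log\frac1{4b+\nu_S}.$$
If $\nu_S\ge b$, then $\log(1/\nu_S)\le\log5+2CL$, and (14) follows. If $\nu_S<b$, the same bound gives $\log(e+1/b)\le A(1+L)$. In that case (14) follows from $\log(1/\nu_S)\le\log(1/\sigma)\le\Lambda\log(e+1/b)$.

Now integrate Lemma 12 along the segment from $x^*$ to $x^S$. On this segment, $|x|$ moves linearly from $\nu_*$ to $\nu_S$, and the mean of $\log(1/|x|)$ is at most $1+\log(1/\nu_S)$. By (12) and (14),
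$$
\frac{\big|(\widehat\Gamma-\bar\Gamma)(x^S)-(\widehat\Gamma-\bar\Gamma)(x^*)\big|}{\nu_S-\nu_*}\le\frac{A\varepsilon(1+L)}\rho=Ac_0\kappa(1+L).
$$
Choose $c_0$ so that this is at most half the right side of (13). Then $F(\mathbf 1_S/k)>F(\mathbf 1_{\mathcal I^*}/k)$ for all $S\ne\mathcal I^*$ simultaneously.

For $\gamma=1-1/k$, the vertices of the feasible polytope are exactly the vectors $\mathbf 1_S/k$ with $|S|=k$. Any feasible point other than $\mathbf 1_{\mathcal I^*}/k$ is a convex combination of vertices with positive weight on a wrong one. Since $F$ is concave, such a point has a strictly larger value.

**Part (ii).** Fix a set of $k$ irrelevant clients and a bijection from $\mathcal I^*$ to it. For $\lambda$ supported in $\mathcal I^*$, let $\lambda'$ be its copy on that set. The two vectors are feasible for the same values of $\gamma$. The difference $F(\lambda')-F(\lambda)$ is an average of bounded i.i.d. terms that are continuous in $\lambda$. By (5), its mean is $D(\lambda)\le a\kappa$.

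Suppose that $\kappa<0$. By the uniform law of large numbers on the compact set $\Delta^{k-1}$, with probability tending to one we have $F(\lambda')<F(\lambda)$ for all such $\lambda$. On that event no $\gamma$ recovers $\mathcal I^*$.

Suppose that $\kappa=0$, and fix $\gamma$. Some vertex minimizes $F$, so recovery requires a vertex $\lambda$ with support $\mathcal I^*$ and $F(\lambda')>F(\lambda)$. There are finitely many vertices. For a non-uniform one, $D(\lambda)<0$ by (5), so this event has vanishing probability. For the uniform one, the difference is centered. By the central limit theorem, it is positive with probability at most $1/2+o(1)$. $\square$

## C Proofs for the Lower Bounds

We use Kolmogorov's converse exponential inequality (Ledoux & Talagrand, 1991, Lemma 8.1) in the following form. There is an absolute constant $c_1$ such that, if $V$ is a sum of independent centered variables bounded by $r$ and has variance $\tau^2$, then
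$$\mathbb P(V>z\tau)\ge e^{-z^2}\quad\text{for }c_1\le z\le\frac\tau{c_1r}.$$
Consider $J$ independent copies of a sum with mean $\mu$ and variance $\tau^2$, whose independent summands are bounded by $A$. Apply the inequality to the negated centered sums, with $z^2=\frac12\log J$. If $J$ and $\tau^2/\log J$ are large enough in terms of $A$, then
$$
\mathbb P\Big(\min_{i\le J}V_i<\mu-\tau\sqrt{\tfrac12\log J}\Big)\ge1-e^{-\sqrt J}\ge0.9. \tag{15}
$$

*Proof of Theorem 8(i).*

**The instance.** Give $k-1$ relevant clients noise level $0$, and give the last one, indexed by $0$, noise level $\delta$. Give the $J=K-k$ irrelevant clients noise level $1-\delta'$. Then $\sigma=(1-\delta')/k$ and $\nu_*=(1-\rho)\sigma$.

Let $e_1$ be the point mass on the first class. Let $p=e_1$ with probability $1/\Lambda$, and otherwise let $p=p^\circ=(1-\beta)e_1+\beta u$. Here $\beta$ is $b^2$ times a small constant, chosen so that $\beta\le1$ and $\mathbb H(p^\circ)\le A\sqrt\beta\le b$. If $b=0$, then $\Lambda=1$ and $p^\circ$ is not used.

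Define
$$
Y(p,Q)=\frac{\mathbb H(p+\sigma(Q-p))-\mathbb H(p)}{\sigma\log(e/\sigma)},\qquad V_i=\sum_tY(p_t,Q_{it}).
$$
By concavity, replacing $\sigma$ with $(1-\rho)\sigma$ in the numerator gives at least $1-\rho$ times that numerator. Suppose that $V_i\le(1-\rho)V_0$ for some irrelevant client $i$. Then exchanging $0$ for $i$ does not increase the objective, and recovery fails.

**Three bounds on $Y$.** First, $|Y|\le A$, by the modulus of continuity of $y\log y$.

Second, the derivative of $\nu\mapsto\mathbb H(p^\circ+\nu(Q-p^\circ))$ has absolute value at most $2\log\frac C{(1-\nu)\beta}$. Integrating over $[0,\sigma]$ and using the first bound gives
$$|Y(p^\circ,Q)|\le A\min\Big\{1,\frac{\log(e+1/b)}{\log(e/\sigma)}\Big\}\le\frac A\Lambda.$$

Third, $\operatorname{Var}Y(e_1,Q)\ge1/A$. Indeed, this variance is positive and continuous in $\sigma\in(0,1]$, and $Y(e_1,Q)$ tends uniformly to $1-\langle Q,e_1\rangle$ as $\sigma\to0$.

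**Failure.** Let $m=n/\Lambda\ge A_1\log J$. With probability at least $0.9$, between $m/2$ and $2m$ samples have $p_t=e_1$. Conditionally on such samples, the $V_i$ are i.i.d., with $|\mu|\le Am$ and $\tau^2\ge m/A$. So (15) applies when $A_1$ is large. By Chebyshev's inequality,
$$(1-\rho)V_0\ge\mu-\rho|\mu|-4\tau$$
with probability at least $0.9$. Finally, $m\le\log J/(A_1\rho^2)$ and $J\ge A_1$ imply $\rho|\mu|+4\tau\le\tau\sqrt{\frac12\log J}$ for large $A_1$. Recovery therefore fails with probability at least $0.7$. $\square$

*Proof of Theorem 8(ii).* Here $\rho=1-\delta$. Form $J=\lfloor K/k\rfloor-1$ disjoint groups of $k$ irrelevant clients. Their values of $nF$ are i.i.d., with mean $\mu=n\,\mathbb E\,\mathbb H(\bar Q)$ and variance $\tau^2=n\operatorname{Var}\mathbb H(\bar Q)$. The quantity $\operatorname{Var}\mathbb H(\bar Q)$ is positive and depends only on $(C,\alpha,k)$.

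The value of $nF$ at $\mathbf 1_{\mathcal I^*}/k$ has mean $\mu-n\kappa\rho$. By Chebyshev's inequality, it is at least $\mu-n\kappa\rho-4\sqrt n\log C$ with probability at least $0.9$. For large $A_2$, the hypotheses make (15) applicable and give
$$n\kappa\rho+4\sqrt n\log C\le\tau\sqrt{\tfrac12\log J}.$$
So some irrelevant group beats $\mathcal I^*$ with probability at least $0.8$. $\square$

*Proof of Theorem 8(iii).* Fix $k-1$ relevant clients. Let $\mathbb P_j$ be the law of the data when the $j$th of the other $J=K-k+1$ clients is also relevant. Let $\mathbb P_0$ be the law when all $J$ have expertise $\delta'$.

Given $p$, the vector $(h_i-\delta'p)/(1-\delta')$ is distributed as $Q$ for an irrelevant client, and as $\rho p+(1-\rho)Q$ for a relevant one. Put $r=\rho/(1-\rho)\le2\rho$. By a change of variables, the divergence of the second law from the first is
$$
(C\alpha-1)\log(1+r)-(\alpha-1)\sum_c\mathbb E\log\Big(1+\frac{rp_c}B\Big)\le\frac{(\alpha-1)r^2}2\,\mathbb EB^{-2}\le A\rho^2.
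$$
We used $y-y^2/2\le\log(1+y)\le y$ for $y\ge0$, the identity $\mathbb EB^{-1}=(C\alpha-1)/(\alpha-1)$, and $\alpha>2$. With this constant $A$, put $\mathcal K=An\rho^2$, so that $\mathsf{KL}(\mathbb P_j\|\mathbb P_0)\le\mathcal K$.

Under $\mathbb P_0$, one of the $J$ possible answers is output with probability at most $1/J$. Data processing then gives
$$\mathcal K\ge(1-\zeta)\log J-\log2.$$
The Hellinger affinity of two laws is at least $e^{-\mathsf{KL}/2}$, and affinities multiply over independent coordinates. Conditioning on the $p_t$ shows that $\mathbb P_1$ and $\mathbb P_2$ have affinity at least $e^{-\mathcal K}$. Le Cam's inequality gives $2\zeta\ge\frac12e^{-2\mathcal K}$.

For $\zeta\le1/8$, it follows that $\mathcal K\ge\frac16\log(1/\zeta)\ge\frac12\log2$. The data processing bound then gives $3\mathcal K\ge\frac78\log J$. Hence $10\mathcal K\ge\log(J/\zeta)$. $\square$

## D Proofs for Optimization

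*Proof of Theorem 9.* Computing $G$ costs $O(nCK^2)$, and evaluating the $K$ candidates costs $O(nCKk)$. The selections in Step 1 cost $O(K^2)$. So does Step 0, because the best pair overall serves every $i$ except its own two members.

**A common event.** Let $s=\mathbb E\|p-u\|_2^2$. By (2), $as\ge\kappa/C>0$. Give $(\mathbb R^C)^n$ the inner product that averages over samples, and set
$$z=(p_t-u)_t,\qquad\xi_i=(Q_{it}-u)_t,\qquad y_i=\eta_iz+\theta_i\xi_i.$$
Then $G_{ij}=\langle y_i,y_j\rangle$. The Gram matrix of $z,\xi_1,\dots,\xi_K$ has mean $\operatorname{diag}(s,v,\dots,v)$, and its entries are averages of i.i.d. terms in $[-1,1]$. If $n\ge A\varepsilon^{-2}\log(K/\zeta)$, Hoeffding's inequality puts every entry within $\varepsilon$ of its mean with probability at least $1-\zeta$. We work on this event.

Take two linear combinations of these vectors whose coefficient vectors have $\ell_1$ norms $r$ and $r'$. Their inner product and its mean are both bounded by $rr'$ in absolute value, and they differ by at most $\varepsilon rr'$. The coefficient norm of $y_i$ is $1$, and that of $y_i-y_l$ is $2\max\{\theta_i,\theta_l\}$ for $i\ne l$. Hence, for distinct $i,j\in\mathcal I^*$ and $l\notin\mathcal I^*$,
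$$
G_{ij}-G_{lj}\ge(\theta_l-\theta_i)\eta_js-2\theta_l\varepsilon\ge\theta_l(\rho as-2\varepsilon). \tag{16}
$$

**Part (i).** Condition (4) permits $\varepsilon=\rho as/4$. Then (16) gives $S_j=\mathcal I^*$ for each $j\in\mathcal I^*$; for $k=1$ this is trivial. On the event of Theorem 5(i), Step 2 outputs this candidate.

**Part (ii).** The hypothesis permits $\varepsilon=\rho a^2sv/68$. Fix $i$. Since $k\ge3$, at least two relevant clients differ from $i$.

We first show that the pair chosen for $i$ lies in $\mathcal I^*$. By (16), a pair with exactly one irrelevant member is not maximal. Now take two irrelevant clients $l,l'$ with $\theta_l\ge\theta_{l'}$, and distinct relevant clients $j,j'\ne i$. The mean of $\langle y_l,y_{j'}-y_{l'}\rangle$ is nonnegative, so
$$
G_{jj'}-G_{ll'}=(G_{jj'}-G_{lj'})+\langle y_l,y_{j'}-y_{l'}\rangle\ge\theta_l(\rho as-4\varepsilon)>0.
$$
The chosen pair $j,l$ is therefore relevant, and $G_{jl}\ge a^2s/2$.

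Put $\tau=\max\{\theta_i,\delta\}$. Expanding both sides shows that
$$
T_iG_{jl}=\langle y_i,y_i\rangle\langle y_j-y_i,y_l-y_i\rangle-\langle y_i,y_j-y_i\rangle\langle y_i,y_l-y_i\rangle.
$$
Replacing each inner product on the right by its mean gives $v\theta_i^2\eta_j\eta_ls$. This replacement changes each of the two products by at most $8\tau^2\varepsilon$. Since $|G_{jl}-\eta_j\eta_ls|\le\varepsilon$,
$$|T_i-v\theta_i^2|\le\frac{17\tau^2\varepsilon}{G_{jl}}\le\frac{\rho v\tau^2}2.$$

Recall that $\delta=(1-\rho)(1-\delta')$. A relevant client therefore has
$$T_i\le v\delta^2(1+\rho/2)\le v\delta(1-\delta'),$$
whereas an irrelevant client has
$$T_i\ge v(1-\delta')^2(1-\rho/2)>v\delta(1-\delta').$$
Step 0 thus counts exactly the clients in $\mathcal I^*$. $\square$
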